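\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\setcitestyle{round}

\begin{document}

\title{Serial versus Sequential Dictatorships:\\ Justified Envy under Neutral Preference Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With identical, uniformly distributed preferences and unit capacities, the Kemeny ranking of priorities minimizes expected justified envy among serial dictatorships \citep{hamdan}. We extend the comparison to all sequential dictatorships, which choose each dictator after observing earlier matches, in markets with $n$ agents and $n$ unit-capacity objects. Under the same assumption on preferences, if the Kemeny order yields $K$ expected cases of justified envy, every sequential dictatorship yields at least $K-7K^{3/4}$ and at least $K/(2-2/n)$. The exponent is best possible, and so is the factor for even $n$. More generally, take any preference distribution that is invariant under renaming the objects. If the best serial order yields $U>0$ expected cases, a sequential dictatorship saves $O(\min\{U,\sqrt{nU\log(n^2/U)}\})$ of them. This is tight up to a constant for $U$ from order $n$ to order $n^2$.

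\medskip
\noindent\textbf{Keywords:} Sequential dictatorship, serial dictatorship, justified envy, Kemeny's rule, adaptivity gap.

\medskip
\noindent\textbf{JEL Codes:} C78, D47, D71.
\end{abstract}

\section{Introduction}

When school seats or housing units are allocated by priority, a planner who insists on Pareto efficiency must sometimes accept \emph{justified envy}: an agent prefers an object that went to someone with lower priority for it. If she uses serial dictatorship (SD), her only instrument for limiting such cases is the order in which agents choose. \citet[Theorem 1]{hamdan} finds the best order when objects have unit capacities and agents share one uniformly random preference ranking. It is the Kemeny ranking of the objects' priorities \citep{kemeny}.

The planner need not fix the order in advance, however. In a \emph{sequential dictatorship}, she sees which objects have been taken before naming the next dictator. The mechanism remains efficient and strategyproof, and each agent still makes a single choice from a menu. The planner can now disregard the priorities of objects that are gone, and she can react to violations that have already occurred. How much fairer can the outcome become? \citet{hamdan} leaves this class of mechanisms as an open direction.

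Our first result shows that, in his setting, Kemeny's rule is close to optimal in the larger class. Let $K$ be the expected number of justified envy cases under the Kemeny order, and let $V$ be the minimum over all sequential dictatorships. With $n$ agents, $n$ objects and any priorities,
\[
K-V\le 7K^{3/4}\qquad\text{and}\qquad K\le\Big(2-\frac2n\Big)V
\]
(Theorem \ref{thm1}). Hence $V/K\to1$ whenever $K\to\infty$, however slowly $K$ grows relative to $n$. The exponent $3/4$ cannot be lowered, and the second bound is attained for every even $n$.

The reason is that the unassigned objects form a random sample of all objects. Their priorities resemble those of the whole market until few objects are left, and by then few pairs of agents remain to be ordered.

We then drop the assumption of identical preferences. We require only that the distribution be \emph{neutral}, meaning invariant under renaming the objects. Preferences may be correlated in any way, and agents need not be interchangeable. If the best serial order yields $U>0$ expected cases, then
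\[
U-V=O\Big(\min\Big\{U,\sqrt{nU\log(n^2/U)}\Big\}\Big).
\]
Examples match this bound, logarithm included, at every scale of $U$ from $n$ to $n^2$ (Theorem \ref{thm2}). In particular, $n\log n$ is a threshold. A fixed order is asymptotically optimal whenever $U/(n\log n)\to\infty$, but there are markets with $U$ of order $n\log n$ and $V=O(\sqrt n)$.

Two further results concern special cases. For independent and uniform preferences, the gap is $O(\sqrt U\log^{3/2}n)$ (Proposition \ref{prop1}). For identical and uniform preferences, a sequential dictatorship within any fixed factor $1+\varepsilon$ of $V$ can be run in polynomial time (Proposition \ref{prop2}).

\bigskip
\noindent\textbf{Related Literature.} The closest paper is \citet{hamdan}, whose model and objective we adopt. He also obtains weighted Kemeny rankings under other preference distributions and capacities, in each case optimizing over fixed orders. Sequential dictatorships are studied axiomatically by \citet{papai} and \citet{ehlers}. \citet{grigoryan} select dictators by priority dominance and compare mechanisms by inclusion of their sets of blocking pairs, whereas we count cases. Outside the class of dictatorships, \citet{acprt} show that top trading cycles (TTC) is justified envy minimal among efficient and strategyproof mechanisms under unit capacities. \citet{che} find that its advantage over random SD vanishes in large markets with random preferences and priorities. Our upper bounds hold for each fixed priority profile.

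The difference $U-V$ is an additive form of the adaptivity gap of \citet{dean}. Several ingredients of the proofs are borrowed. The martingale for sampling without replacement appears in \citet{serfling}, and our weighted stopping inequality follows \citet{hajek}. That a random input ranking approximates the Kemeny ranking within a factor of two is well known \citep{ailon}. So is the fact that two rankings of low cost are close to each other \citep[see][]{karpinski}. The upper bound in Theorem \ref{thm2} uses standard dyadic chaining. The lower bound builds a matching market around a binary search with repeated samples, an idea taken from online learning \citep{bendavid}.

\bigskip
\noindent\textbf{Outline.} Section \ref{model} sets up the model, and Section \ref{examples} shows how adapting the order can help. Section \ref{results} states the results and proves the first. Section \ref{discussion} discusses their scope. The other proofs are in the Appendix.

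\section{Model}\label{model}

There is a set $I$ of $n\ge2$ agents and a set $S$ of $n$ objects, each with capacity one. Agent $i$ has a strict preference $P_i$ over $S$, and all objects are acceptable. Object $s$ has a strict priority order $\succ_s$ over $I$. The planner knows the priorities and the distribution of $P=(P_i)_{i\in I}$. At a matching $\mu$, agent $j$ \emph{envies} $i$ if $\mu(i)\,P_j\,\mu(j)$. The envy is \emph{justified} if also $j\succ_{\mu(i)}i$. Let $N$ be the number of ordered pairs $(j,i)$ with justified envy.

A \emph{sequential dictatorship} runs in steps $t=1,\dots,n$. At step $t$ it calls an unmatched agent $\rho(t)$, chosen as a function of the objects $s(1),\dots,s(t-1)$ taken so far. That agent takes his favorite object $s(t)$ from the set $S_t$ of remaining objects, whose size is $r_t=n-t+1$. A \emph{serial dictatorship} is the special case in which $\rho$ is a fixed order. In either case an agent can envy only agents called before him. Define
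\[
U=\min_{\text{serial dictatorships}}\E N,\qquad V=\min_{\text{sequential dictatorships}}\E N .
\]
Clearly $V\le U$. Randomizing over mechanisms, independently of preferences, lowers neither value.

Let $\pi(j,i)$ be the fraction of objects $s\in S$ with $j\succ_s i$, and let $\pi_t(j,i)$ be the same fraction within $S_t$. Put
\[
K(\rho)=\sum_{t<t'}\pi(\rho(t'),\rho(t)),\qquad K=\min_\rho K(\rho).
\]
The minimizers are the \emph{Kemeny rankings}. Averaging an order with its reverse gives $K\le n(n-1)/4$.

A distribution of $P$ is \emph{neutral} if it is unchanged when any one permutation of $S$ is applied to all agents' rankings. We can then generate $P$ in two stages. First draw a profile $Q$ of rankings over $n$ unnamed \emph{slots}. Then name the slots by a uniformly random bijection $\gamma$ from slots to $S$, independent of $Q$. Identical uniform preferences and independent uniform preferences are both neutral.

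We write $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Examples}\label{examples}

In this section preferences are identical and uniformly distributed. The first example shows that the Kemeny order need not be exactly optimal among sequential dictatorships.

\begin{example}[Waiting to Decide]\label{ex1}
Let $I=\{1,2,3,4\}$ and $S=\{a,b,c,d\}$, with the following priorities.
\begin{center}
\begin{tabular}{cccc}
$\succ_a$&$\succ_b$&$\succ_c$&$\succ_d$\\\hline
1&1&1&1\\
2&2&2&2\\
3&3&4&4\\
4&4&3&3
\end{tabular}
\end{center}
\end{example}

Here $K=1/2$. Suppose the planner calls agents 1 and 2 and then looks at the two remaining objects. With probability $1/3$ they agree about agents 3 and 4, and she avoids justified envy by following them. Otherwise a case arises with probability $1/2$. The expected number of cases falls to $1/3$.

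\begin{example}[Opposed Priorities]\label{ex2}
Let $n$ be even and $2\le k\le n$. Every object ranks agents $1,\dots,n-k$ at the top, in this order. Half of the objects rank the other $k$ agents by increasing index, and half by decreasing index.
\end{example}

Each pair among the last $k$ agents costs $1/2$ in any fixed order, so $K=k(k-1)/4$. Consider the \emph{majority procedure}. It calls agents $1,\dots,n-k$, and afterwards always calls the unmatched agent who is ranked highest by the more numerous kind of remaining object. For $k=2$ it fails only if the last two objects are of different kinds, and then with probability $1/2$. Its expected cost is therefore $n/(4(n-1))$. We will see that this family contains the worst cases for Kemeny's rule.

\section{Results}\label{results}

We begin with a consequence of neutrality. For an order $\rho$ and a profile $Q$, let $W(\rho,Q)$ be the sum of $\pi(j,i)$ over all pairs in which $j$ envies $i$ when slots are chosen in the order $\rho$. Let $\mathcal F_t$ be the information contained in $Q,s(1),\dots,s(t-1)$.

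\begin{lemma}\label{lem1}
Suppose that the distribution of preferences is neutral.
\begin{enumerate}[label=(\roman*)]
\item In a sequential dictatorship, $\mathcal F_t$ determines $\rho(t)$ and the slot $q_t$ that he takes, and $s(t)$ is uniform on $S_t$ given $\mathcal F_t$. Hence $(s(1),\dots,s(n))$ is a uniform ordering of $S$, and both it and the realized order $\rho$ are independent of $Q$.
\item For a fixed order $\rho$, we have $\E N=\E W(\rho,Q)\le K(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $Q$ and $s(1),\dots,s(t-1)$ determine the first $t$ dictators and their slots. Given $Q$, this history occurs exactly when $\gamma(q_u)=s(u)$ for all $u<t$. So $\gamma(q_t)$ is uniform on $S_t$. The realized order is a function of the sequence of objects, which completes (i). For a fixed order, $Q$ alone determines who envies whom and which slot each agent holds. The name of each slot is uniform on $S$, which gives (ii).
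\end{proof}

By part (i), each $\pi_t=\pi_t(j,i)$ is a martingale with respect to $(\mathcal F_t)$ that starts at $\pi=\pi(j,i)$. It is the mean of $r_t$ draws without replacement, so
\begin{equation}\label{var}
\operatorname{Var}(\pi_t)=\frac{n}{n-1}\,\pi(1-\pi)\Big(\frac1{r_t}-\frac1n\Big).
\end{equation}

\bigskip
\noindent\textbf{Baseline.} With identical uniform preferences, every agent envies all earlier agents, so $U=K$. This is Theorem 1 of \citet{hamdan}. The next result compares the Kemeny order with every sequential dictatorship.

\begin{theorem}\label{thm1}
If preferences are identical across agents and uniformly distributed, then for every priority profile
\[
K\le\Big(2-\frac2n\Big)V\qquad\text{and}\qquad K-V\le7K^{3/4}.
\]
For every even $n$, some profile with $K>0$ attains the first bound. For every even $n$ and integer $2\le k\le n/4$, some profile has $K=k(k-1)/4$ and $K-V\ge K^{3/4}/9$.
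\end{theorem}

\begin{proof}
Fix a Kemeny ranking $\kappa$ and an optimal sequential dictatorship, with realized order $\rho$. For a pair $e=\{i,j\}$ with $i$ before $j$ in $\kappa$, write $x_e=\pi(j,i)$ and $x_e(t)=\pi_t(j,i)$. Then $K=\sum_ex_e$. Let $\tau_e\le n-1$ be the first step at which a member of $e$ is called. This is a stopping time. Put $r_e=r_{\tau_e}$ and $y_e=x_e(\tau_e)-x_e$, so that $\E y_e=0$. Let $J$ be the set of pairs that $\rho$ and $\kappa$ order differently.

Given $\mathcal F_{\tau_e}$, the pair $e$ produces justified envy with probability $x_e(\tau_e)$ if $e\notin J$, and with probability $1-x_e(\tau_e)$ if $e\in J$. Its expected cost is therefore
\begin{equation}\label{pair}
x_e+\E\big[\one[e\in J]\,(1-2x_e-2y_e)\big].
\end{equation}

\emph{The ratio.} The cost of $e$ is at least $\E\min\{x_e(\tau_e),1-x_e(\tau_e)\}$. By concavity and optional stopping, this is at least
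\[
\E\min\{x_e(n-1),1-x_e(n-1)\}=\frac n{n-1}x_e(1-x_e)=:v_e .
\]
The equality holds because the minimum is $1/2$ if the last two objects disagree on $e$, and zero otherwise. Thus
\begin{equation}\label{sumv}
\sum_ev_e\le V\le K .
\end{equation}
Now use the priority order of a uniformly random object as a serial order. Its average cost is $\sum_e2x_e(1-x_e)=(2-2/n)\sum_ev_e$. This is at least $K$, which proves the first bound.

\emph{A stopping inequality.} For any nonnegative nondecreasing function $f$,
\begin{equation}\label{stop}
\sum_e\E\big[f(r_e)y_e^2\big]\le K\sum_{r\ge2}\frac{f(r)}{r(r+1)} .
\end{equation}
To see this, fix $e$ and let $\xi_t=x_e(t)-x_e$. Since $\xi_1=0$ and $f(r_{t+1})\le f(r_t)$,
\[
f(r_e)y_e^2\le\sum_{t=1}^{n-2}\one[t<\tau_e]\,f(r_{t+1})\,(\xi_{t+1}^2-\xi_t^2).
\]
The event $\{t<\tau_e\}$ belongs to $\mathcal F_t$. So the $t$-th term has expectation at most $f(r)\,\E(\xi_{t+1}-\xi_t)^2$, where $r=r_{t+1}$. By \eqref{var}, this equals $f(r)v_e/(r(r+1))$. Summing and using \eqref{sumv} gives \eqref{stop}.

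\emph{The difference.} The bound is trivial if $K<1$, so let $K\ge1$. Put
\[
\Delta=\sum_{e\in J}(1-2x_e)=K(\rho)-K\ge0 .
\]
Then $|J|\le\Delta+2K$, and \eqref{pair} gives
\[
K-V=\E\Big[\sum_{e\in J}2y_e-\Delta\Big].
\]
Define $a(r)=K^{1/2}\min\{r,\sqrt K\}^{-3/2}$ and use $2y_e\le a(r_e)+y_e^2/a(r_e)$. At most $r-1$ pairs have $r_e=r$, and $a(r)=K^{-1/4}\le1$ for $r\ge\sqrt K$. Hence
\[
\sum_{e\in J}a(r_e)\le K^{1/2}\sum_{1\le r\le\sqrt K}r^{-1/2}+K^{-1/4}(\Delta+2K)\le4K^{3/4}+\Delta .
\]
Applying \eqref{stop} with $f=1/a$ yields
\[
\sum_e\E\frac{y_e^2}{a(r_e)}\le K^{1/2}\int_0^\infty\frac{\min\{u,\sqrt K\}^{3/2}}{u^2}\,du=3K^{3/4},
\]
because the integrand is decreasing. The last three displays give $K-V\le7K^{3/4}$.

\emph{Tightness.} Example \ref{ex2} with $k=2$ has $K=1/2$ and $V\le n/(4(n-1))$, so it attains the first bound. Now take $2\le k\le n/4$ in that example. Let $\Xi_r$ be the difference between the numbers of objects of the two kinds when $r\le k$ remain. At that step the majority procedure has expected cost $(r-1)\big(\frac12-\frac{\E|\Xi_r|}{2r}\big)$. Lemma \ref{lem2}(d) in the Appendix gives $\E|\Xi_r|\ge\sqrt r/5$. Since $k^2\le8K$,
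\[
K-V\ge\sum_{r=2}^k\frac{r-1}{10\sqrt r}\ge\frac{K}{5\sqrt k}\ge\frac{K^{3/4}}9 .\qedhere
\]
\end{proof}

\bigskip
\noindent\textbf{Neutral preferences.} When preferences differ, the planner has a second way to use her information. After seeing which object an early dictator has taken, she can try to steer the agents who outrank him there toward objects that they like better. She then influences who envies whom, which is impossible for the earlier matches in the baseline. The next theorem measures the total value of adapting the order. For $0<u<n^2$, put
\[
\Gamma(n,u)=\min\Big\{u,\sqrt{nu\log(n^2/u)}\Big\}.
\]

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every neutral distribution and priority profile with $U>0$, we have $U-V\le C\,\Gamma(n,U)$.
\item Let $n\ge10^6$ be a multiple of $3$, and let $n\le u\le n^2$. Some neutral distribution and priority profile have $cu\le U\le u$ and $U-V\ge c\,\Gamma(n,U)$.
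\item For the same $n$, some neutral distribution and priority profile have $U\ge c\,n\log n$ and $V\le4\sqrt n$.
\end{enumerate}
\end{theorem}

By (i), $V/U\to1$ along any sequence of neutral markets with $U/(n\log n)\to\infty$. By (iii), this growth condition cannot be weakened, and no constant-factor bound holds across all neutral distributions. The order that attains $U$ depends on the distribution and need not be the unweighted Kemeny ranking.

The upper bound rests on the fact that the objects an agent envies form an initial segment of his preference list. However the planner steers him, she only selects one cutoff. The lower bound shows that she can choose cutoffs by binary search, for a constant fraction of all agents at once.

\bigskip
\noindent\textbf{Independent preferences.} With independent uniform preferences, the best serial order is a weighted Kemeny ranking \citep[Proposition 2]{hamdan}. Here $U=O(n\log n)$, so Theorem \ref{thm2} says little. A variant of its proof gives a much smaller gap.

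\begin{proposition}\label{prop1}
If preferences are independently and uniformly distributed, then $U-V=O(\sqrt U\log^{3/2}n)$ for every priority profile.
\end{proposition}

That weighted Kemeny ranking is thus asymptotically optimal among sequential dictatorships whenever $U/\log^3n\to\infty$.

\bigskip
\noindent\textbf{Closing the remaining gap.} In the baseline, the Kemeny order can lose a factor close to two when $K$ is small. Almost all of this loss can be recovered by adapting only a bounded number of final positions.

\begin{proposition}\label{prop2}
Fix $\varepsilon>0$. If preferences are identical across agents and uniformly distributed, there is a sequential dictatorship with $\E N\le(1+\varepsilon)V$ whose next dictator can be computed from the priorities and the history in time polynomial in $n$.
\end{proposition}

\section{Discussion}\label{discussion}

Under neutral distributions, a planner who faces a large amount of justified envy loses little, in relative terms, by announcing the order in advance. In the baseline it is enough that the total number of cases be large. In general, the number of cases per agent must be large relative to $\log n$.

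\bigskip
\noindent\textbf{Unknown distributions.} \citet{hamdan} also suggests evaluating mechanisms in the worst case. Suppose the planner knows only that the distribution is neutral. For any sequential dictatorship,
\[
N\le\sum_{t<t'}\one[\rho(t')\succ_{s(t)}\rho(t)],
\]
with equality under identical preferences. The right side is a function of the sequence of objects, so by Lemma \ref{lem1} it has the same law under every neutral distribution. The baseline is therefore a worst case for each mechanism. It follows that the Kemeny order is minimax among serial orders, and is within the bounds of Theorem \ref{thm1} of being minimax among sequential dictatorships.

Neutrality cannot simply be dropped from our results. Take Example \ref{ex2} with $k=n$, and let the common ranking list one kind of object entirely before the other, each way with probability $1/2$. Every serial order costs $n(n-1)/4$. The first pick reveals the kind of every later pick, so $V\le n-1$.

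\bigskip
\noindent\textbf{Relationship with TTC.} Theorem \ref{thm1} does not extend to all efficient and strategyproof mechanisms. Under identical preferences, each round of TTC gives the best remaining object to the remaining agent with the highest priority for it. It therefore produces no justified envy, whatever the value of $K$.

\bigskip
\noindent\textbf{Computational considerations.} For the baseline, \citet{hamdan} notes that the Borda and Copeland orders are within factors five and four of the best serial order. The scheme of \citet{kenyon} achieves $1+\varepsilon$ against that benchmark, and Proposition \ref{prop2} achieves it against the stronger benchmark $V$. A simple rule also has a guarantee against $V$. By the proof of Theorem \ref{thm1}, the best of the $n$ priority orders, used as a serial order, costs at most $(2-2/n)V$.

\bigskip
\noindent\textbf{Open questions.} We have not determined the best constant in front of $K^{3/4}$, the best ratio for odd $n$, or whether Proposition \ref{prop1} is tight. Objects with several seats require a different analysis, because one pick can then reveal the next several.

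\section{Appendix}

We use Theorem 4 of \citet{hoeffding}: for draws from a finite population, the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement.

\begin{lemma}\label{lem2}
\begin{enumerate}[label=(\alph*)]
\item If $Y\in\{0,1\}$ has mean $m$ and $\beta\ge0$, then $\E e^{\beta(m-Y)}\le e^{\beta^2m/2}$.
\item If $\E e^{\xi_a}\le1$ for $a=1,\dots,A$, then $\E\max\{0,\xi_1,\dots,\xi_A\}\le\log(1+A)$.
\item Consider a sequential dictatorship under a neutral distribution. For an integer $1\le b\le n$, let
\[
X_b(j,i)=\max_{t:\,r_t\ge b}\frac{(\pi(j,i)-\pi_t(j,i))_+^2}{\pi(j,i)},
\]
with value zero if $\pi(j,i)=0$. Then $\Prob[X_b(j,i)\ge u]\le e^{-bu/2}$ for all $u\ge0$.
\item Let $\Xi$ be the sum of $b\le n/4$ draws without replacement from $n$ numbers in $\{-1,0,1\}$. Suppose these numbers sum to zero and at least two thirds of them are nonzero. Then $\E|\Xi|\ge\sqrt b/5$.
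\end{enumerate}
\end{lemma}

\begin{proof}
(a) The expectation is $e^{\beta m}(1-m+me^{-\beta})\le\exp(m(\beta-1+e^{-\beta}))\le e^{\beta^2m/2}$.

(b) Apply Jensen's inequality and bound the largest exponential by the sum.

(c) Assume $\pi>0$. The process $\exp(\beta b(\pi-\pi_t))$ is a submartingale. By Hoeffding's theorem and (a), its mean at the step with $r_t=b$ is at most $e^{\beta^2b\pi/2}$. Doob's maximal inequality bounds the probability by $\exp(\beta^2b\pi/2-\beta b\sqrt{u\pi})$. Take $\beta=\sqrt{u/\pi}$.

(d) We have $\E\Xi^2\ge\frac23b\frac{n-b}{n-1}\ge b/2$, and Hoeffding's theorem gives $\E\Xi^4\le3b^2$. By H\"older's inequality, $\E|\Xi|\ge(\E\Xi^2)^{3/2}/(\E\Xi^4)^{1/2}\ge\sqrt{b/24}$.
\end{proof}

For $r_t\ge b$ and $\lambda>0$, the definition of $X_b$ implies
\begin{equation}\label{drift}
\pi(j,i)-\pi_t(j,i)\le\sqrt{\pi(j,i)X_b(j,i)}\le\frac\lambda2\pi(j,i)+\frac{X_b(j,i)}{2\lambda}.
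\end{equation}

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm2}(i)}

\begin{proof}
Let $\Lambda=\log(n^2/U)$. Since $U\le K<n^2/4$, we have $\Lambda>1$. If $U<n\Lambda$, then $\Gamma(n,U)=U$ and there is nothing to prove. Otherwise put $\lambda=\sqrt{n\Lambda/U}\in(0,1]$, so that $\Gamma(n,U)=\lambda U=n\Lambda/\lambda$.

Fix an optimal sequential dictatorship with realized order $\rho$. Let $W=W(\rho,Q)$, and let $M$ be the sum of $\pi_t(j,\rho(t))$ over all $(j,t)$ such that $j$ envies $\rho(t)$. Thus $W$ is the same sum with $\pi$ in place of $\pi_t$. Because $\rho$ is independent of $Q$, Lemma \ref{lem1} shows that $\E W$ is an average of the costs of serial orders. Hence $\E W\ge U$.

\emph{Step 1: comparing $M$ with $N$.} Fix an agent $j$. For a set of ranks $R\subseteq\{1,\dots,n\}$, let $\mathcal T_j(R)$ be the set of steps $t$ at which the rank of $q_t$ in $j$'s list lies in $R$. Define
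\[
M_j(R)=\sum_{t\in\mathcal T_j(R)}\pi_t(j,\rho(t)),\qquad
Z_j(R)=M_j(R)-\sum_{t\in\mathcal T_j(R)}\one[j\succ_{s(t)}\rho(t)].
\]
For fixed $R$, the event $\{t\in\mathcal T_j(R)\}$ belongs to $\mathcal F_t$, and the $t$-th indicator has conditional mean $\pi_t(j,\rho(t))$. Applying Lemma \ref{lem2}(a) one step at a time gives, for every $\beta>0$,
\begin{equation}\label{super}
\E\exp\big(\beta Z_j(R)-\tfrac{\beta^2}2M_j(R)\big)\le1 .
\end{equation}
Now let $R$ be a random set that is either empty or one of $A$ fixed sets. By \eqref{super} and Lemma \ref{lem2}(b),
\begin{equation}\label{select}
\E Z_j(R)\le\frac\beta2\E M_j(R)+\frac{\log(1+A)}\beta .
\end{equation}

Let $R_j$ be the set of ranks that $j$ prefers to his own match. It is an initial segment of $\{1,\dots,n\}$, and
\[
M=\sum_jM_j(R_j),\qquad M-N=\sum_jZ_j(R_j).
\]
Let $h\ge1$ be the power of two with $U/n\le h<2U/n$. Then $\log(1+n/h)\le2\Lambda$. The binary expansion of $|R_j|$ splits $R_j$ into an initial segment whose length is a multiple of $h$, followed by at most one block $\{ab+1,\dots,ab+b\}$, with $a$ an integer, of each length $b=h/2,h/4,\dots,1$.

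The initial segment has at most $n/h$ nonempty possibilities. By \eqref{select} with $\beta=\lambda$, it contributes at most $\frac\lambda2\E M_j(R_j)+2\Lambda/\lambda$ to $\E Z_j(R_j)$. The block of length $b=h/2^i$ has at most $n/b$ possibilities, and $M_j\le b$ on each. Optimizing $\beta$ in \eqref{select}, it contributes at most
\[
\sqrt{2b\log(1+n/b)}\le\sqrt{2h\Lambda\,(2+i)2^{-i}} .
\]
These terms sum over $i$ to $O(\sqrt{h\Lambda})=O(\lambda U/n)$. Summing over agents gives
\begin{equation}\label{step1}
(1-\lambda/2)\,\E M\le V+O(\lambda U).
\end{equation}

\emph{Step 2: comparing $W$ with $M$.} For each power of two $b\le n$, let $E_b$ be the set of pairs $(j,\rho(t))$ such that $j$ envies $\rho(t)$ and $b\le r_t<2b$. Only later agents can envy $\rho(t)$, so $|E_b|\le2b^2$. Put $\theta_b=(4/b)\log(n/b)$. Integrating the tail bound in Lemma \ref{lem2}(c) gives $\E(X_b(j,i)-\theta_b)_+\le2b/n^2$. Therefore
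\[
\E\sum_{(j,i)\in E_b}X_b(j,i)\le2b^2\theta_b+\sum_{j,i}\E(X_b(j,i)-\theta_b)_+\le8b\log(n/b)+2b .
\]
The sum over all such $b$ is $O(n)$. Summing \eqref{drift} over the envy pairs now yields
\[
(1-\lambda/2)\,\E W\le\E M+O(n/\lambda).
\]
Combine this with \eqref{step1} and $n/\lambda\le\lambda U$ to obtain
\[
(1-\lambda)U\le(1-\lambda/2)^2\,\E W\le V+O(\lambda U).
\]
So $U-V=O(\lambda U)$, as required.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm2}(ii) and (iii)}

\begin{proof}
We construct one profile $Q$ and name its slots uniformly at random. Write $n=3g$. Take integers $B,D\ge1$ with $2^DB\le n/1000$, and put
\[
T=BD,\qquad L=(2^D-1)B+T .
\]
Then $T\le L\le2^{D+1}B\le n/500$.

\emph{Agents and priorities.} There are four classes of agents:
\begin{itemize}
\item $2L$ \emph{seniors} $f^+_\ell,f^-_\ell$, for $1\le\ell\le L$;
\item $2g$ \emph{followers} $a^+_j,a^-_j$, for $1\le j\le g$, forming two sets $A^+$ and $A^-$;
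\item $T$ \emph{testers} $(d,i)$, for $1\le d\le D$ and $1\le i\le B$;
\item $H=g-2L-T\ge2T$ \emph{guards}, each with a sign, at least $T$ of each sign.
\end{itemize}
There are $g$ objects of each of three types, with priorities
\begin{align*}
\text{type }+:&\quad\text{seniors}\succ A^+\succ\text{testers}\succ\text{guards}\succ A^-,\\
\text{type }-:&\quad\text{seniors}\succ A^-\succ\text{testers}\succ\text{guards}\succ A^+,\\
\text{type }0:&\quad\text{seniors}\succ\text{testers}\succ\text{guards}\succ A^+\succ A^-.
\end{align*}
Within each displayed group all objects use the same order, and followers with smaller indices come first. Call $\pi(j,i)$ the \emph{weight} of envy by $j$ toward $i$. Envy by a follower toward a tester or guard has weight $1/3$, and envy in the opposite direction has weight $2/3$. Envy toward $a_j^\pm$ by a senior, or by a follower of the same sign and smaller index, has weight $1$.

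\emph{Slots.} There are $L$ \emph{markers} $o_1,\dots,o_L$. The other slots are \emph{ordinary}: $2g+L+T$ of them lie on a line, and $H$ form a reserve. Let $y^+_1,y^+_2,\dots$ list the line from left to right and then the reserve. Let $y^-_1,y^-_2,\dots$ list the line from right to left and then the reserve.

For $1\le v<2^D$, \emph{block} $v$ consists of the markers $o_{(v-1)B+1},\dots,o_{vB}$. It has \emph{level} $d$ if $v$ is an odd multiple of $2^{D-d}$.

\emph{Preferences.} Slots that are not mentioned come last, in any order.
\begin{itemize}
\item Senior $f^\pm_\ell$ ranks $o_\ell$ first, and then the ordinary slots in the order $y^\pm$.
\item Tester $(d,i)$ first ranks the $i$-th markers of the level-$d$ blocks, by increasing index, and then the ordinary slots in the order $y^+$.
\item Follower $a^+_j$ ranks ordinary slots in the order $y^+$ and markers by increasing index. He prefers $o_\ell$ to $y^+_k$ exactly when $\ell\le k-j-T$.
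\item Follower $a^-_j$ ranks ordinary slots in the order $y^-$ and markers by decreasing index. He prefers $o_\ell$ to $y^-_k$ exactly when $\ell>L+j-k$.
\item A guard first ranks all markers, in the same order as the followers of his sign. He then ranks the reserve, in an order common to all guards.
\end{itemize}

\emph{Step 1: every serial order costs at least $gT/3$.} By Lemma \ref{lem1}(ii), it suffices to show that the total weight of envy is at least $gT/3$ in every assignment of slots. Charge to index $j$ all envy, in either direction, between $a^\pm_j$ and non-followers. Also charge to $j$ all envy toward $a_j^\pm$ by followers of the same sign and smaller index. Nothing is charged twice. We show that each $j$ is charged at least $T/3$.

Suppose first that $a^+_j$ or $a^-_j$ holds a marker. Each guard of his sign either holds a marker that both prefer, and is envied by him, or else envies him. This gives weight at least $T/3$.

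Otherwise $a^+_j$ holds some $y^+_k$ and $a^-_j$ holds some $y^-_{k'}$. Put
\[
w=(L+T+2j-k-k')_+ .
\]
If neither of them prefers $o_\ell$ to his own slot, then $k-j-T<\ell\le L+j-k'$. There are at most $w$ such markers.

Define the \emph{rivals} of $a^+_j$ to be the seniors $f^+_\ell$, the testers, and $a^+_1,\dots,a^+_{j-1}$. The rivals of $a^-_j$ are the seniors $f^-_\ell$ and $a^-_1,\dots,a^-_{j-1}$. Each rival ranks the ordinary slots as the corresponding follower does. Call a rival \emph{late} if he holds an ordinary slot that is worse than that follower's, in which case he envies the follower. There are $2L+T+2j-2$ rivals. At most $L$ hold markers, and at most $(k-1)+(k'-1)$ hold ordinary slots better than their follower's. So at least $w$ rivals are late.

Let $z$ be the number of late testers. The late rivals contribute weight at least $\frac23z+(w-z)_+$. A tester who is not late is envied by $a^+_j$ or $a^-_j$, unless he holds one of the at most $w$ markers identified above. The total charge is therefore at least
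\[
\frac23z+(w-z)_++\frac{T-z-w}3=\frac T3+(w-z)_+-\frac{w-z}3\ge\frac T3 .
\]

\emph{Step 2: a sequential dictatorship.} Start with $\alpha=0$. In stage $d=1,\dots,D$, let $v=\alpha+2^{D-d}$, which is a block of level $d$, and do the following.
\begin{enumerate}
\item Call $f^-_\ell$ for each marker $o_\ell$ in a level-$d$ block with index below $v$. He takes $o_\ell$.
\item Call the testers $(d,1),\dots,(d,B)$. They take block $v$. Let $n_d^+$ and $n_d^-$ be the numbers of their objects that have types $+$ and $-$.
\item If $n_d^+\le n_d^-$, replace $\alpha$ by $v$. Otherwise leave $\alpha$ unchanged.
\end{enumerate}
Let $\alpha^*$ be the final value of $\alpha$, and put $p=\alpha^*B\le L-T$. Later stages add less than $2^{D-d}$ to $\alpha$. So the block $v$ of stage $d$ satisfies $v\le\alpha^*$ exactly when $n_d^+\le n_d^-$. Every block taken by seniors has index below the value of $\alpha$ at the start of its stage. So seniors have taken at most $p$ markers so far.

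Next, call further seniors $f^-_\ell$ whose markers are free, until exactly $p$ of these seniors hold markers. This is possible because testers hold only $T$ markers. Give each of the other $L-T-p$ markers $o_\ell$ to $f^+_\ell$ by calling him. There remain $p+T$ seniors of sign $+$ and $L-p$ of sign $-$. Call them in priority order. Then call $A^+$, $A^-$ and the guards, each group in priority order. All these calls depend only on objects already taken, so this is a sequential dictatorship.

The remaining seniors and the followers fill the line exactly, from its two ends, and the guards take the reserve. Follower $a^+_j$ receives $y^+_{p+T+j}$, and prefers $o_\ell$ to it exactly when $\ell\le p$. Follower $a^-_j$ receives $y^-_{L-p+j}$, and prefers $o_\ell$ to it exactly when $\ell>p$.

We now count justified envy. A senior can have it only toward the holder of his first choice, which gives at most $2L$ cases. Testers envy only seniors. Guards envy only seniors, testers and guards of higher priority. A follower envies only seniors, earlier followers of his own sign, and testers, and only the last kind of envy can be justified.

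The testers of stage $d$ are envied by $A^+$ and not by $A^-$ if $n_d^+\le n_d^-$, and the reverse holds otherwise. Envy by $A^\pm$ toward a tester is justified exactly when the tester's object has type $\pm$. Hence
\begin{equation}\label{search}
N\le2L+g\sum_{d=1}^D\min\{n_d^+,n_d^-\}.
\end{equation}

Each tester's slot is determined by the objects of earlier testers. So the testers receive a given sequence of $T$ distinct objects exactly when $\gamma$ takes prescribed values on $T$ prescribed slots. Their objects are thus a uniform sample without replacement. By Lemma \ref{lem2}(d),
\[
\E\min\{n_d^+,n_d^-\}=\frac B3-\frac12\E|n_d^+-n_d^-|\le\frac B3-\frac{\sqrt B}{10}.
\]
The same procedure with $\alpha$ never updated is a serial order, and it costs at most $2L+gT/3$. Together with Step 1 and $2L\le n/250$, these bounds give
\begin{equation}\label{values}
\frac{nT}9\le U\le\frac{nT}8,\qquad U-V\ge\frac{nD\sqrt B}{30}-\frac n{250}\ge\frac{n\sqrt{TD}}{40}.
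\end{equation}

\emph{Step 3: parameters.} For (ii), set
\[
x=\min\Big\{\frac un,\frac n{2000}\Big\},\qquad
D=\Big\lfloor\min\Big\{x,\log_2\frac n{1000x}\Big\}\Big\rfloor,\qquad
B=\Big\lfloor\frac xD\Big\rfloor .
\]
Then $B,D\ge1$, $2^DB\le n/1000$ and $x/2\le T\le x$. By \eqref{values}, $u/36000\le U\le u$. Since $n/(1000x)\ge2$,
\[
\log(n^2/U)\le\log(18n/x)=O\big(\log_2(n/(1000x))\big).
\]
It follows that $D=\Omega(\min\{U/n,\log(n^2/U)\})$. So \eqref{values} gives $U-V=\Omega(\sqrt{nUD})=\Omega(\Gamma(n,U))$.

For (iii), take $B=1$ and $D=\lfloor\frac12\log_2n\rfloor$, so that $2^D\le\sqrt n\le n/1000$. Every minimum in \eqref{search} is zero. Hence $V\le2L\le4\sqrt n$, while $U\ge nD/9$.
\end{proof}

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop1}}

\begin{proof}
Condition on the entire sequence of picks in a sequential dictatorship. By independence, the ranking of $\rho(t')$ is uniform subject only to $s(t')$ being his best object in $S_{t'}$. He therefore prefers any given earlier object with probability $w_{t'}=1/(r_{t'}+1)$. (For random SD, this probability appears in \citealp{ortega}.) Thus $\E N=\E N'$, where
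\[
N'=\sum_{t<t'}w_{t'}\,\one[\rho(t')\succ_{s(t)}\rho(t)].
\]
Define $M'$ and $W'$ by replacing the indicator with $\pi_t(\rho(t'),\rho(t))$ and $\pi(\rho(t'),\rho(t))$, respectively. For a fixed order, $W'$ is its expected cost. So $W'\ge U$ for every realized order.

Fix an optimal sequential dictatorship and $\lambda\in(0,1]$. For each agent $j$ and step $t'$, put
\[
\xi_{j,t'}=\lambda\sum_{t<t'}\Big((1-\lambda/2)\,\pi_t(j,\rho(t))-\one[j\succ_{s(t)}\rho(t)]\Big).
\]
As in \eqref{super}, $\E e^{\xi_{j,t'}}\le1$. Since $\sum_{t'}w_{t'}=O(\log n)$, Lemma \ref{lem2}(b) gives
\[
(1-\lambda/2)\,\E M'-V=\frac1\lambda\E\sum_{t'}w_{t'}\xi_{\rho(t'),t'}\le O(\log^2n)/\lambda .
\]
Let $X^*=\max_{b,j,i}bX_b(j,i)$. By Lemma \ref{lem2}(c) and a union bound, $\E X^*=O(\log n)$. Applying \eqref{drift} with $b=r_t$ gives
\[
(1-\lambda/2)\,\E W'-\E M'\le\frac{\E X^*}{2\lambda}\sum_{t<t'}\frac{w_{t'}}{r_t}=O(\log^3n)/\lambda .
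\]
Together these imply $U-V\le\lambda U+O(\log^3n)/\lambda$. If $U\ge\log^3n$, take $\lambda=\sqrt{\log^3n/U}$. Otherwise the claim follows from $U-V\le U$.
\end{proof}

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop2}}

\begin{proof}
We use two published algorithms. For fixed $\delta>0$, an order $\rho_0$ with $K(\rho_0)\le(1+\delta)K$ can be found in polynomial time \citep{kenyon}. An exact Kemeny ranking can be found in time $2^{O(\sqrt K)}+n^{O(1)}$ \citep{karpinski}.

Fix $0<\delta\le1/14$ and compute $\rho_0$. If $K(\rho_0)>K_0:=2\delta^{-4}$, then $K>\delta^{-4}$, and Theorem \ref{thm1} gives $K(\rho_0)\le\frac{1+\delta}{1-7\delta}V$. In this case use $\rho_0$. Otherwise $K\le K_0$, and we compute a Kemeny ranking $\kappa$. We keep the notation of the proof of Theorem \ref{thm1}.

\emph{The mechanism.} Call a pair \emph{heavy} if $x_e>1/3$. There are at most $3K_0$ heavy pairs. If agent $k$ lies between the members of a heavy pair $\{i,j\}$ in $\kappa$, transitivity of priorities gives $x_{\{i,k\}}+x_{\{k,j\}}\ge x_{\{i,j\}}>1/3$. So at most $3K_0$ agents lie between them. Hence heavy pairs cross at most $3K_0(3K_0+1)$ of the cuts between consecutive positions of $\kappa$.

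We can therefore find $m$, bounded in terms of $\delta$ alone, such that either $m=n$, or $m\ge8\delta^{-2}$ and no heavy pair joins the set $I_0$ of the last $m$ agents in $\kappa$ to its complement. Follow $\kappa$ for $n-m$ steps. Then continue optimally, by backward induction over the at most $4^m$ states, each consisting of the remaining agents and objects. This is optimal if $m=n$, so assume $m<n$. We compare it with an optimal sequential dictatorship $\varphi$. In both mechanisms the objects leave in the order of the common ranking.

\emph{Pairs inside $I_0$.} One feasible continuation calls the members of $I_0$ in the relative order that $\varphi$ would use. Indeed, $\varphi$ calls the $k$-th of them no later than step $n-m+k$, so his identity is known in time. Each pair inside $I_0$ is then ordered as under $\varphi$, at a weakly later stopping time. Its orientation is already known at the earlier time, so optional stopping shows that its expected cost is unchanged. The optimal continuation thus costs no more on these pairs than $\varphi$ does.

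\emph{Other pairs.} Our mechanism pays $x_e$ for each pair not contained in $I_0$. Let $J'$ be the set of these pairs that $\varphi$ orders differently from $\kappa$, and let $\Delta'=\sum_{e\in J'}(1-2x_e)$. By \eqref{pair}, $\varphi$ saves
\[
\E\Big[\sum_{e\in J'}2y_e-\Delta'\Big].
\]
The pairs disjoint from $I_0$ contribute a nonnegative total to $\Delta'$, since otherwise reordering the first $n-m$ agents would improve $\kappa$. Each pair in $J'$ with one member in $I_0$ contributes at least $1/3$. So $\Delta'\ge0$, and as before $|J'|\le\Delta'+2K$.

Let $z$ be the number of agents outside $I_0$ whom $\varphi$ calls at steps with $r_t\le m/8$. Each of them follows at least $7m/8$ members of $I_0$, so $\Delta'\ge7zm/24$. At most $zm/8$ pairs in $J'$ have $r_e\le m/8$. Since $y_e\le1$, they contribute at most $zm/4\le6\Delta'/7$ to $\sum2y_e$.

For the remaining pairs, use $2y_e\le\delta+y_e^2/\delta$. The first terms total at most $\delta|J'|\le\Delta'/7+2\delta K$. By \eqref{stop} with $f(r)=\one[r>m/8]$, the second terms have expected total at most $8K/(m\delta)\le\delta K$.

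So $\varphi$ saves at most $3\delta K$, which is at most $6\delta V$ by Theorem \ref{thm1}. Choosing $\delta$ small enough in terms of $\varepsilon$ completes the proof.
\end{proof}

\end{document}
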